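# UNIFORM RISK LAWS FOR GAUSSIAN DIFFUSION CLASSIFIERS: METRIC ERROR AND NOISE BUDGETS

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Gaussian model of a diffusion classifier, a timestep weighting selects a nearest-centroid metric. Its excess risk is known to be quadratic in the distance to the Bayes-preserving metrics, with constants that depend on the instance. We determine how far the upper bound can be made uniform, assuming equal priors, correct means, class-shared covariances and exact Gaussian denoisers. Excess risk is at most an absolute constant times the squared relative Frobenius distance, for every dimension, class count and arrangement of means. No such bound holds in a Schatten $p$-norm with $p>8/3$. For $C$ classes and relative operator-norm distance at most $\theta$, the worst excess risk over all dimensions has exact order

$$\min\{1,\ \theta\sqrt{\log C},\ \theta^2(\log C)^{3/2}\}.$$

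On an open set of covariance pairs, every weighting incurs this loss. Finally, suppose the covariance is also correct, with spectrum in $[1,\kappa]$ and $\kappa\ge2$. With $N$ independent noise draws at freely but non-adaptively chosen noise levels, the minimax excess risk has exact order $\min\{1,\log\kappa\,\sqrt{\log C}/N\}$.

## 1 Introduction

A diffusion classifier predicts the label with the smallest weighted sum of denoising losses (Li et al., 2023; Clark & Jaini, 2023). Anonymous (2026) analyses this rule for Gaussian classes, where a weighting acts through a metric. That work identifies the metrics that reproduce the Bayes partition and shows that weighting generically misses them once the means are not collinear and the dimension is at least three. Its Theorem 6 then bounds excess risk above and below by multiples of the squared Frobenius distance to this set.

The multiples come from compactness arguments on one Voronoi diagram. They may depend on the dimension, the number of classes and the shape of every facet, and the paper explicitly claims no rate as the means vary. A small distance therefore does not yet guarantee a small loss of accuracy. We ask what a given distance guarantees for every arrangement of the means.

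The answer depends on the norm. In Frobenius norm, the arrangement does not matter. In operator norm, the class count matters, and the worst case changes from quadratic to linear at distance $1/\log C$. Operator norm is natural here because a weighting perturbs all eigenvalues at once. The same analysis determines how many noise draws a correctly specified classifier needs.

**Contributions.** All results concern the Gaussian model of Section 3.

1. **An absolute constant.** Theorem 1 gives a quadratic Frobenius bound with no separation or margin assumption. Proposition 5 rules out Schatten exponents above $8/3$.
2. **The exact price of many classes.** Theorem 3 gives matching bounds in operator norm for every $C$ and every distance, with the dimension unrestricted.
3. **The exact noise budget.** Theorem 6 determines the minimax excess risk of a correctly specified classifier with $N$ independent draws. One instance is hard for all non-adaptive schedules and all $N$.

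## 2 Related work

**Diffusion classifiers.** The closest result is the compact-family risk law of Anonymous (2026), whose model and preserving set we adopt. That paper studies the allocation of noise draws empirically, while its geometry concerns noise-expected losses. Theorem 6 treats the sampled losses directly.

**Perturbed discriminant rules.** Girard (2008, 2009) relates two-class excess risk to the error in the discriminant direction. Luo & Qi (2015) and Bing & Wegkamp (2022) study estimated multiclass rules, with bounds that depend on the class count. Mismatched decoding (Scarlett et al., 2020) also studies decisions under an incorrect metric, mainly through achievable rates and exponents. Our bounds compare a given metric with the Bayes rule on the same finite set of means.

**Gaussian boundaries.** Lemma 7 is a localised form of the normal-ray argument of Nazarov (2003); see also Klivans et al. (2008). Applied to each cell separately, it bounds the probability of a changed decision by $O(\theta\log C)$. The sharp order is $\theta\sqrt{\log C}$, and our proof of it uses the fact that the cells tile space.

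**Sensitivity to the noise level.** Loyka et al. (2010) bound the derivative of the Bayes error in the signal-to-noise ratio in terms of the dimension. Axelrod et al. (2022) use an estimator of the unknown distribution to simulate a slightly more informative experiment. Our auxiliary Lemma 8 follows that idea, using the information identities of Guo et al. (2005) and Payaró & Palomar (2009). It concerns a common rescaling of the means. The main work is to control arbitrary anisotropic errors.

## 3 Problem setup: excess risk and relative distance

**Model and assumptions.** There are $C\ge2$ equally likely classes in $\mathbb R^d$, $d\ge2$, with laws $\mathcal N(\nu_c,\Sigma_p)$ and distinct means. At noise level $\sigma$ the scorer predicts

$$\hat\epsilon(\tilde x,c,\sigma)=\sigma(\Sigma_q+\sigma^2I)^{-1}(\tilde x-\nu_c).$$

Both covariances are positive definite. After whitening, the input is $Z=\mu_Y+\xi$, where $Y$ is the label, $\mu_c=\Sigma_p^{-1/2}\nu_c$ and $\xi\sim\mathcal N(0,I)$. A metric $B\succ0$ defines the rule

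$$h_B(z)=\arg\min_c\,(z-\mu_c)^\top B(z-\mu_c).$$

Nonnegative weights $w\ne0$ on the noise-expected squared losses give

$$B_w=\Sigma_p^{1/2}f_w(\Sigma_q)\Sigma_p^{1/2},\qquad f_w(\lambda)=\sum_t\frac{w_t\sigma_t^2}{(\sigma_t^2+\lambda)^2}.$$

Let $R(B)$ be the error probability of $h_B$. The Bayes rule is $h_I$, so the excess risk is $\operatorname{ex}(B)=R(B)-R(I)$. We write $\ell=\log C$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

**Which metrics cost nothing?** Let $\mathcal E$ consist of the metrics $A$ with $h_A=h_I$ almost everywhere. We use two facts from Anonymous (2026, Theorem 1 and Lemma 8):

- $\mathcal E$ is the positive-definite part of a linear space containing $I$.
- Frobenius projection onto that space preserves the trace and does not decrease the smallest eigenvalue.

Since rescaling a metric changes no decision, we measure distance by

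$$\theta_F(B)=\inf_{A\in\mathcal E}\frac{\|B-A\|_F}{\lambda_{\min}(A)},\qquad \theta_{\rm op}(B)=\inf_{A\in\mathcal E}\frac{\|B-A\|_{\rm op}}{\lambda_{\min}(A)}.$$

These are at most $\|B-I\|_F$ and $\|B-I\|_{\rm op}$, respectively.

**Excess risk as a margin integral.** Let $p_c$ be the density of $\mathcal N(\mu_c,I)$ and put $\delta_{ij}=\mu_j-\mu_i$. For symmetric $H$, define

$$g^H_{ij}(z)=\tfrac12\delta_{ij}^\top H\delta_{ij}-\delta_{ij}^\top H(z-\mu_i).$$

In particular, $g^I_{ij}=\log(p_i/p_j)$. At a point $z$, write $i=h_I(z)$, $j=h_B(z)$ and $g=g^I_{ij}(z)\ge0$. With $\pi(dz)=C^{-1}p_i(z)\,dz$,

$$\operatorname{ex}(B)=\int(1-e^{-g})\,d\pi\le\int\min\{1,g\}\,d\pi. \tag{1}$$

Fix $A\in\mathcal E$ and set $\alpha=\lambda_{\min}(A)$ and $H=(B-A)/\alpha$. For $0<\alpha'<\alpha$, the metric $A-\alpha'I$ belongs to $\mathcal E$. Letting $\alpha'\uparrow\alpha$ gives $g^A_{ij}\ge\alpha g$ almost everywhere. Since $g^B_{ij}\le0$, we obtain

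$$0\le g\le-g^H_{ij}(z). \tag{2}$$

The upper bounds of Section 4 use $B$ only through (1) and (2).

## 4 Uniform laws for metric error

### 4.1 Can the constant be absolute?

**Theorem 1 (Uniform Frobenius law).** *There is an absolute constant $K$ such that, for all $d$, $C$, distinct means and $B\succ0$,*

$$\operatorname{ex}(B)\le K\,\theta_F(B)^2.$$

*Proof outline.* For distant means, (2) bounds the margin by the difference of two centred quadratic forms. Each is small under its own class law. For nearby means, (2) instead confines the input to a thin layer along a cell boundary. Both events are controlled without summing over rivals. Appendix B.1 gives the proof. □

**Corollary 2 (Uniform constant on the trace slice).** *Let $\mathcal E_d=\{A\in\mathcal E:\operatorname{tr}A=d\}$. If $\operatorname{tr}B=d$ and $B\succeq\alpha I$ with $\alpha>0$, then*

$$\operatorname{ex}(B)\le K\alpha^{-2}\operatorname{dist}_F(B,\mathcal E_d)^2.$$

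*Proof.* In the definition of $\theta_F$, take $A$ to be the Frobenius projection of $B$ onto the span of $\mathcal E$. □

Thus the upper constants in Theorem 6 and Corollary 7 of Anonymous (2026) need depend only on the smallest eigenvalue in the family of metrics.

### 4.2 How does the number of classes enter?

If every eigenvalue has relative error $\theta$, Theorem 1 gives a bound of order $d\theta^2$. The dimension can be removed at a price governed by

$$\Psi_C(\theta):=\min\{1,\ \theta\ell^{1/2},\ \theta^2\ell^{3/2}\}.$$

**Theorem 3 (Sharp operator-norm law).**

*(a) For all $d$, $C$, distinct means and $B\succ0$, we have $\operatorname{ex}(B)\lesssim\Psi_C(\theta_{\rm op}(B))$.*

*(b) For every $C\ge2$ and $\theta>0$, there are whitened means in dimension $d=C$ and a nonempty open set of pairs $(\Sigma_p,\Sigma_q)$ on which every weighting, over any finite set of noise levels, satisfies*

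$$\theta_{\rm op}(B_w)\le\theta\qquad\text{and}\qquad \operatorname{ex}(B_w)\gtrsim\Psi_C(\theta).$$

*Proof outline.* For (a), we compare the perturbed cells with slightly shrunken Bayes cells. This shows that a correct decision is lost with probability $O(\theta\sqrt\ell)$. Its margin is typically $O(\theta\ell)$, and (1) multiplies the two estimates. For (b), we take orthogonal means and stretch the coordinates of half the classes. See Appendices B.2 and C.1. □

The worst case is quadratic for $\theta\le1/\log C$, linear up to $1/\sqrt{\log C}$, and constant thereafter. In particular, no fixed positive tolerance in operator norm guarantees arbitrarily small excess risk for all class counts. The law also gives the cost of an inexact weighting when the model is correct.

**Corollary 4 (Worst-case cost of a given weighting).** *Fix $w$ and $\kappa\ge1$. Put $b(\lambda)=\lambda f_w(\lambda)$ and $\omega=\max_{[1,\kappa]}b/\min_{[1,\kappa]}b-1$. Over all dimensions and all $C$-class instances with $\Sigma_q=\Sigma_p$ and spectrum in $[1,\kappa]$, the supremum of $\operatorname{ex}(B_w)$ is of exact order $\Psi_C(\omega)$.*

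*Proof.* Here $B_w=b(\Sigma_p)$, so $\theta_{\rm op}(B_w)\le\omega$. Conversely, choosing the eigenvalues at a maximiser and a minimiser of $b$ realises the metric of Appendix C.1, up to scale, with $\theta=\omega$. □

### 4.3 Can a weaker norm replace the Frobenius norm?

The obstruction already occurs in polylogarithmic dimension. This limits any improvement of Theorem 1.

**Proposition 5 (Schatten obstruction).** *Let $C$ be even and sufficiently large, let $n=\lceil\ell^2\rceil$, and let $\theta>0$. There are $C$ means in $\mathbb R^{2n}$ for which $B=(1+\theta)I_n\oplus I_n$ has $\operatorname{ex}(B)\gtrsim\Psi_C(\theta)$. Consequently, for $p>8/3$, the ratio $\operatorname{ex}(B)/\|B-I\|_{S_p}^2$ is unbounded over instances, where $S_p$ is the Schatten norm.*

*Proof.* Appendix C.2 constructs the means. At $\theta=1/\ell$, the excess risk is $\gtrsim\ell^{-1/2}$ and $\|B-I\|^2_{S_p}\asymp\ell^{4/p-2}$. The ratio is therefore $\gtrsim\ell^{3/2-4/p}$. □

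## 5 How many noise draws are needed?

Now let $\Sigma_q=\Sigma_p=\Sigma$. A *schedule of size $N$* consists of levels $\sigma_1,\dots,\sigma_N>0$, with repetitions allowed, and nonnegative weights that are not all zero. It is fixed before the input is seen. The classifier draws independent standard Gaussian vectors $\epsilon_k$, shared across classes, and predicts

$$\arg\min_c\sum_{k=1}^N w_k\,\|\hat\epsilon(x+\sigma_k\epsilon_k,c,\sigma_k)-\epsilon_k\|^2.$$

This takes $N$ forward passes per class. Its risk is averaged over the input and the draws.

**Theorem 6 (Sharp budget law).** *Let $\kappa\ge2$ and $\varepsilon_N=\min\{1,\log\kappa\,\sqrt{\log C}/N\}$.*

*(a) For each $N$, there is a schedule depending only on $N$ and $\kappa$ whose excess risk is $\lesssim\varepsilon_N$ for all $d$, $C$, distinct means and $\Sigma$ with spectrum in $[1,\kappa]$.*

*(b) For each $C\ge2$, there is one such instance, of dimension $C(\lfloor\log_2\kappa\rfloor+1)$, on which every schedule of every size $N$ has excess risk $\gtrsim\varepsilon_N$.*

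*Proof outline.* A schedule produces a metric and an additive Gaussian error. Spreading the levels across the logarithmic spectral range makes both the metric error and the added variance $O(\log\kappa/N)$. Conversely, a nearly correct metric requires substantial weight near each dyadic spectral scale, and each draw serves only a bounded number of scales. Appendix D gives the proof. □

Small excess risk $\varepsilon$ thus requires order $\log\kappa\sqrt{\log C}/\varepsilon$ passes per class in the worst case, and this many suffice. The lower bound covers every division of the budget between timesteps and repeated draws, even one tuned to the instance.

## 6 Conclusion and limitations

The upper half of the Gaussian quadratic risk law holds uniformly in relative Frobenius distance. Its operator-norm version has sharp coefficient $(\log C)^{3/2}$ and becomes linear beyond distance $1/\log C$. The lower half cannot be uniform: scaling all means to infinity leaves $\mathcal E$ unchanged and sends the risk of each metric to zero.

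We have not optimised the absolute constants or resolved Schatten exponents $2<p\le8/3$. Theorem 3 need not be sharp when the dimension is restricted to be much smaller than $\log^2C$. Theorem 6(a) assumes access to arbitrary positive noise levels. Theorem 6(b) does not cover adaptive schedules or dependent draws. Indeed, antithetic pairs $\pm\epsilon$ cancel the sampling error in this affine model, after which Corollary 4 applies. We make no claim about trained denoisers.

## A Two Gaussian estimates

Write $\gamma$ for standard Gaussian measure, $\varphi$ for its density and $\Phi$ for the one-dimensional distribution function. Let $S^+=\{x:\operatorname{dist}(x,S)\le1\}$. We use Gaussian concentration: a 1-Lipschitz function of $\xi$ exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.

**Lemma 7 (Localised boundary layer).** *Let $G(x)=\max_j(\langle v_j,x\rangle-b_j)$ be a finite maximum with all $|v_j|\ge1$. Let $S$ be Borel, $\mathcal I$ an interval and $\Lambda\ge1$. Suppose that $\langle v_j,x\rangle\le\Lambda|v_j|^2$ whenever $x\in S$, $G(x)\in\mathcal I$ and $j$ attains the maximum. Then*

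$$\gamma(S\cap\{G\in\mathcal I\})\le5\Lambda\,|\mathcal I|\,\gamma(S^+).$$

*Proof.* Remove duplicate affine functions. Let $F_{j,t}$ be the part of $S\cap\{G=t\}$ on which $j$ is the unique maximiser. By Fubini's theorem, the left side equals

$$\int_{\mathcal I}\ \sum_j\frac1{|v_j|}\int_{F_{j,t}}\varphi\,d\mathcal H^{d-1}\,dt.$$

Fix $t$ and form the prisms

$$\{x+sv_j/|v_j|:\ x\in F_{j,t},\ 0<s<1/(\Lambda|v_j|)\}.$$

The projection of such a point onto the convex set $\{G\le t\}$ is $x$. Hence the prisms are disjoint, and they lie in $S^+$. The hypothesis gives $\varphi(x+sv_j/|v_j|)\ge e^{-3/2}\varphi(x)$. The sum over $j$ is therefore at most $e^{3/2}\Lambda\gamma(S^+)$, and $e^{3/2}<5$. □

Let $P_i$ be the Bayes cell of class $i$, translated by $-\mu_i$. The Bayes accuracy for the means $s\mu_c$ is

$$a(s)=\frac1C\sum_i\gamma(sP_i)=\frac1C\int\max_c\varphi(z-s\mu_c)\,dz.$$

**Lemma 8 (Dilation).** *For $0<s<1$, we have $a(1)-a(s)\le\sqrt\ell\,\log(1/s)$.*

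*Proof.* By rescaling the means, it suffices to show $a'(1)\le\sqrt\ell$. Let $\mathcal A=\{h_I(Z)=Y\}$. Ties are null, so differentiation under the integral gives $a'(1)=\mathbb E[\langle\mu_Y,\xi\rangle\mathbf 1_{\mathcal A}]$.

Let $v$ be a smooth bounded vector field with bounded derivative. Since $\max_cp_c$ is Lipschitz and decays rapidly, $\int\operatorname{div}(v\max_cp_c)=0$. Equivalently,

$$\mathbb E[(\operatorname{div}v(Z)-\langle v(Z),\xi\rangle)\mathbf 1_{\mathcal A}]=0.$$

Thus $a'(1)=\mathbb E[Q\mathbf 1_{\mathcal A}]$, where $Q=\langle u,\xi\rangle-\operatorname{div}u$ and $u(\xi)=\mu_Y-v(\mu_Y+\xi)$. Gaussian integration by parts, conditionally on $Y$, gives $\mathbb EQ=0$ and $\mathbb EQ^2=\mathbb E|u|^2+\mathbb E\operatorname{tr}[(\nabla u)^2]$. Replacing $\mathbf 1_{\mathcal A}$ by $\mathbf 1_{\mathcal A}-\frac12$ and applying Cauchy–Schwarz yields

$$4a'(1)^2\le\mathbb E|\mu_Y-v(Z)|^2+\mathbb E\|\nabla v(Z)\|_F^2. \tag{3}$$

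For $0<t<1$, let $Z_t=tZ+\sqrt{t(1-t)}\,\xi'$, with $\xi'$ an independent standard Gaussian vector. Given $Y$, its law is $\mathcal N(t\mu_Y,tI)$. Let $m_t$ and $\Gamma_t$ be the posterior mean and covariance of $\mu_Y$ given $Z_t$. Then $\nabla m_t=\Gamma_t$. For $e(t)=\mathbb E\operatorname{tr}\Gamma_t$, the identities of Guo et al. (2005) and Payaró & Palomar (2009) state, respectively, that

$$\int_0^1e(t)\,dt=2I(Y;Z)\le2\ell,\qquad e'(t)=-\mathbb E\|\Gamma_t\|_F^2.$$

Choose $v(z)=\mathbb E[m_t(Z_t)\mid Z=z]$. Jensen's inequality bounds the right side of (3) by $e(t)-t^2e'(t)$. Averaging over $t$ gives

$$4a'(1)^2\le\int_0^1(1+2t)e(t)\,dt-e(1)\le2\int_0^1e(t)\,dt\le4\ell.$$

The middle inequality holds because $e$ is nonnegative and nonincreasing. □

## B Upper bounds for metric error

For $j\ne i$, put $n_{ij}=\delta_{ij}/|\delta_{ij}|$ and $r_{ij}=|\delta_{ij}|/2$. Thus

$$P_i=\{\xi:\langle n_{ij},\xi\rangle\le r_{ij}\text{ for all }j\ne i\}.$$

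Empty maxima are $-\infty$.

### B.1 Theorem 1 (uniform Frobenius law)

Take $H$ as in (2) and write $f=\|H\|_F$. It suffices to prove $\operatorname{ex}(B)\lesssim f^2$, and we may assume $0<f\le1/10$. Define

$$U(\xi)=|H\xi|+f,\qquad q(\xi)=\tfrac12(\xi^\top H\xi-\operatorname{tr}H).$$

The function $U/f$ is 1-Lipschitz with mean at most 2. Diagonalising $H$ gives $\mathbb Ee^{tq}\le e^{t^2f^2/2}$ for $|t|f\le1/2$, and hence $\mathbb Ee^{|q|/(2f)}\le3$. Both $U/f$ and $|q|/f$ therefore have exponential tails with absolute constants. We split the points in (1) with $j\ne i$ into two groups.

**Nearby means: $|\delta_{ij}|\le1$.** With $\xi=z-\mu_i$, inequality (2) gives $g\le|\delta_{ij}|U(\xi)\le U(\xi)$. Set

$$M_i(\xi)=\max_{c:\,0<|\delta_{ic}|\le1}(\langle n_{ic},\xi\rangle-r_{ic}).$$

Since $g/|\delta_{ij}|=r_{ij}-\langle n_{ij},\xi\rangle$, we have $-U\le M_i\le0$. The contribution to (1) is at most the average over $i$ of $\mathbb E[U\mathbf 1\{-U\le M_i\le0\}]$.

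For $k\ge1$, apply Lemma 7 with $S=\{kf\le U<(k+1)f\}$, $\mathcal I=[-(k+1)f,0]$ and $\Lambda=1$. This is allowed because $r_{ic}\le1/2$. The expectation is at most

$$5f^2\sum_{k\ge1}(k+1)^2\,\mathbb P\{U\ge(k-1)f\}\lesssim f^2.$$

**Distant means: $|\delta_{ij}|>1$.** Inequality (2) reads $g\le q(z-\mu_i)-q(z-\mu_j)$. For each label $c$, let

$$G_c(\xi)=\max_{c':\,|\delta_{cc'}|>1}\big(\langle\delta_{cc'},\xi\rangle-\tfrac12|\delta_{cc'}|^2\big).$$

At least one of the following cases holds.

- We have $g\le2|q(z-\mu_i)|$. Here we use $-g\le G_i(z-\mu_i)\le0$ and $d\pi=C^{-1}p_i\,dz$.
- We have $g\le2|q(z-\mu_j)|$. Here we use $G_j(z-\mu_j)=g$, which holds because $i$ is the Bayes label, and $d\pi=C^{-1}e^gp_j\,dz$.

Partition the first case by $i$ and the second by $j$. Each then contributes at most the average over $c$ of

$$\mathbb E\big[e^{2|q|}\min\{1,2|q|\}\,\mathbf 1\{|G_c|\le2|q|\}\big].$$

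The part with $|q|>1/2$ is at most $4\mathbb E[q^2e^{2|q|}]\lesssim f^2$.

For the remaining part, take $S_k=\{(k-1)f\le|q|<kf\}$ and $\mathcal I_k=[-2kf,2kf]\cap[-1,1]$ for $k\ge1$. On $\{G_c\le1\}$, every $\delta$ in the maximum satisfies $\langle\delta,\xi\rangle\le\frac32|\delta|^2$. Thus Lemma 7 applies with $\Lambda=3/2$. Moving $\xi$ by at most 1 changes $q$ by at most $U(\xi)$, so $S_k^+\subseteq\{|q|+U\ge(k-1)f\}$. This part is consequently

$$\lesssim f^2\sum_{k\ge1}k^2\,\mathbb P\{|q|+U\ge(k-1)f\}\lesssim f^2.\qquad\square$$

### B.2 Theorem 3(a) (operator-norm upper bound)

Let $H$ be symmetric with $\|H\|_{\rm op}\le\theta$, where $0<\theta\le1/4$. Define

$$D_i=\{\xi\in P_i:\ \langle n_{ij},(I+H)\xi\rangle\ge(1-\theta)r_{ij}\text{ for some }j\ne i\},$$

$$W_i(\xi)=\max_{j\ne i}\max\{|\langle n_{ij},\xi\rangle|,\ |\langle n_{ij},H\xi\rangle|/\theta\}.$$

The function $W_i$ is 1-Lipschitz, and $\mathbb P\{W_i\ge t\}\le4Ce^{-t^2/2}$ for $t\ge0$. If $j$ witnesses $\xi\in D_i$, then $(1-\theta)r_{ij}\le(1+\theta)W_i$. It follows that

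$$r_{ij}\le2W_i,\qquad 0\le r_{ij}-\langle n_{ij},\xi\rangle\le3\theta W_i. \tag{4}$$

**Lemma 9 (Lost decisions).** *With this notation,*

$$\frac1C\sum_i\gamma(D_i)\lesssim\theta\ell^{1/2},\qquad \frac1C\sum_i\mathbb E[W_i^2\mathbf 1_{D_i}]\lesssim\theta\ell^{3/2}.$$

*Proof.* Suppress the index $i$.

*Comparison with a shrunken cell.* Put

$$M(\xi)=\max_j\big(\langle n_j,\xi\rangle-(1-2\theta)r_j\big),\qquad F(\xi)=M_+(H\xi/\theta).$$

Both functions are 1-Lipschitz. For every $j$, we have $\langle n_j,H\xi\rangle\le\theta(r_j+F)$. Hence $M\ge-\theta F$ on $D$, and

$$D\subseteq\big(P\setminus(1-2\theta)P\big)\cup\{-\theta F\le M\le0\}.$$

By Lemma 8, the first set has average measure $a(1)-a(1-2\theta)\le4\theta\sqrt\ell$.

*The remaining layer.* For integers $k,t\ge1$, apply Lemma 7 to

$$S_{k,t}=\{M\le0,\ k-1\le F<k,\ t-1\le W<t\},$$

with $\mathcal I=[-\theta k,0]$ and $\Lambda=t$. On $S_{k,t}^+$ we have $M\le1$, $F-1\le k\le F+2$ and $W-1\le t\le W+2$. Each point therefore belongs to at most 16 of these enlarged sets. Summing and applying Hölder's inequality,

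$$\begin{aligned}\gamma\{-\theta F\le M\le0\}&\le80\theta\,\mathbb E[(F+2)(W+2)\mathbf 1\{M\le1\}]\\&\le80\theta\,\|F+2\|_4\,\|W+2\|_4\,\gamma\{M\le1\}^{1/2}.\end{aligned}$$

Let $m=(\mathbb EM)_+$. The vector $\xi$ has the law of $H\xi/\theta$ plus an independent centred Gaussian vector. Since $M_+^4$ is convex, Jensen's inequality and concentration give

$$\|F\|_4\le\|M_+\|_4\lesssim m+1,\qquad \gamma\{M\le1\}\le e^{-(m-1)_+^2/2}.$$

Thus $\|F+2\|_4\,\gamma\{M\le1\}^{1/2}\lesssim1$. Also $\|W+2\|_4\lesssim\sqrt\ell$, which proves the first assertion.

*The weighted estimate.* By (4), the function $\max_j(\langle n_j,\xi\rangle-r_j)$ lies in $[-3\theta W,0]$ on $D$. Lemma 7 with $\Lambda=t$ yields

$$\gamma(D\cap\{t-1\le W<t\})\le15\theta t^2\,\mathbb P\{W\ge t-2\}.$$

For $t\ge t_0:=\lceil2\sqrt{\log(4C)}\rceil+2$, the last probability is at most $e^{-(t-2)^2/4}$. Therefore

$$\mathbb E[W^2\mathbf 1_D]\le t_0^2\gamma(D)+15\theta\sum_{t\ge t_0}t^4e^{-(t-2)^2/4}\lesssim\ell\,\gamma(D)+\theta.$$

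Averaging over $i$ completes the proof. □

*Proof of Theorem 3(a).* Take $H$ from (2) and put $\theta=\|H\|_{\rm op}$. The cases $\theta=0$ and $\theta>1/4$ are immediate. Otherwise, when $j\ne i$, inequality (2) shows that $j$ witnesses $\xi=z-\mu_i\in D_i$. By (4),

$$g=2r_{ij}(r_{ij}-\langle n_{ij},\xi\rangle)\le12\theta W_i^2.$$

Use $\min\{1,g\}\le1$ and $\min\{1,g\}\le g$ in (1). The two estimates of Lemma 9 give $\operatorname{ex}(B)\lesssim\theta\ell^{1/2}$ and $\operatorname{ex}(B)\lesssim\theta^2\ell^{3/2}$. Finally, take the infimum over $A\in\mathcal E$. □

## C Lower bounds for metric error

We need one elementary estimate. Suppose $X_1,\dots,X_{C-1}$ are independent with common density $\phi$ and $\mathbb P\{X_1>\rho\}=1/(4C)$. Suppose also that $\phi(t+1)\le\phi(t)/2$ for $t\ge\rho$. Then $\mathbb P\{X_1\in[\rho,\rho+1]\}\ge1/(8C)$, so

$$\mathbb P\{\max_cX_c\in[\rho,\rho+1]\}\ge\frac{C-1}{8C}\Big(1-\frac1{4C}\Big)^{C-2}\ge\frac1{25}. \tag{5}$$

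For standard normal variables these hypotheses hold with $\rho=\Phi^{-1}(1-1/(4C))$. This value satisfies $\rho>1$ and $\rho\asymp\sqrt\ell$.

### C.1 Theorem 3(b) (orthogonal means)

Take $\mu_c=\rho e_c\in\mathbb R^C$, with the normal quantile above. Call $\lfloor C/2\rfloor$ of the labels *favoured*. Let $B=\operatorname{diag}(b_c)$, where $b_c=1+\theta$ for favoured labels and $b_c=1$ otherwise. The Bayes rule maximises $z_c$, whereas $h_B$ maximises $b_c(z_c-\rho/2)$.

Set $\Delta=\min\{1,\theta\rho/2\}$ and $V=\max_{c\ne Y}Z_c$. Consider the following event:

1. The label $Y$ is not favoured.
2. The maximum $V$ lies in $[\rho,\rho+1]$ and is attained at a favoured label.
3. We have $V+\Delta/2<Z_Y<V+\Delta$.

The first condition has probability at least $1/2$. Given it, the second has probability at least $1/50$, by (5) and exchangeability. Given both, the third has probability at least $\varphi(2)\Delta/2$.

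On this event the Bayes rule is correct. The rule $h_B$ is wrong, because

$$Z_Y-\rho/2<V-\rho/2+\theta\rho/2\le(1+\theta)(V-\rho/2).$$

Every rival has log-likelihood margin at least $\rho\Delta/2$. The measure $\pi$ is the law of $Z$ restricted to the event $\{h_I(Z)=Y\}$, so the equality in (1) gives

$$\operatorname{ex}(B)\gtrsim\Delta(1-e^{-\rho\Delta/2})\gtrsim\min\{\Delta,\rho\Delta^2\}\asymp\Psi_C(\theta). \tag{6}$$

To obtain an open set, construct $B$ with $\theta/2$ in place of $\theta$ and keep the whitened means fixed. For every weighting, $f_w(\lambda)/f_w(1)$ lies between $1$ and $\lambda^{-2}$. Hence $B_w/f_w(1)\to B$ uniformly over all weightings as $(\Sigma_p,\Sigma_q)\to(B,I)$. The risk is continuous at $B$ because ties are null. Both assertions of Theorem 3(b) therefore hold on a neighbourhood of $(B,I)$. □

### C.2 Proposition 5 (two spherical codes)

Let $X$ be $\sqrt n$ times one coordinate of a uniform unit vector in $\mathbb R^n$. Its density is proportional to $(1-t^2/n)_+^{(n-3)/2}$, with normalising factor of order one. For $n\ge6$, this density is $\lesssim e^{-t^2/4}$ everywhere and $\gtrsim e^{-t^2}$ for $t^2\le n/2$. It at least halves between $t$ and $t+1$ for $t\ge1$. Define $\rho$ by $\mathbb P\{X>\rho\}=1/(4C)$. For large $C$, we have $\rho\asymp\sqrt\ell$ and $\rho\ge1$, and (5) applies.

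Choose independent uniform unit vectors $u_c$, in the first block of $\mathbb R^n\oplus\mathbb R^n$ for the $C/2$ favoured labels and in the second block for the others. Put $\mu_c=\rho u_c$. The two rules maximise $\langle u_c,Z\rangle$ and $b_c(\langle u_c,Z\rangle-\rho/2)$, with $b_c$ as in Appendix C.1.

Condition on an unfavoured label $Y$ and write $Z=(Z^{(1)},Z^{(2)})$. Then

$$\langle u_Y,Z\rangle=\rho+x,\qquad |Z^{(2)}|^2=(\rho+x)^2+T,$$

where $x\sim\mathcal N(0,1)$ and $T\sim\chi^2_{n-1}$. A rival in block $k$ has $\langle u_c,Z\rangle=|Z^{(k)}|X_c/\sqrt n$, where $X_c$ is a copy of $X$. By rotational invariance, $x$, $T$, $Z^{(1)}$ and all the $X_c$ are independent.

Since $(\rho+3)^2\lesssim\sqrt n$, the central limit theorem shows that

$$T+(\rho+3)^2\le n\le|Z^{(1)}|^2\le n+\sqrt n$$

has probability bounded below by an absolute constant for large $C$. Independently, with probability at least $1/50$, the maximum $X^*$ of the $X_c$ lies in $[\rho,\rho+1]$ and belongs to a favoured label. On these events, $V:=|Z^{(1)}|X^*/\sqrt n$ lies in $[\rho,\rho+2]$ for large $C$.

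With $\Delta=\min\{1,\theta\rho/2\}$, now require $V+\Delta/2<\rho+x<V+\Delta$. This has conditional probability at least $\varphi(3)\Delta/2$. It forces $0\le x\le3$, and hence $|Z^{(2)}|\le\sqrt n\le|Z^{(1)}|$. Thus $V$ is the largest rival value and is attained at a favoured label. The argument for (6) now applies to the excess risk averaged over the random means. Some realisation with distinct means attains at least this average. □

## D Proof of the budget law

Put $s_k=\sigma_k^2$ and $\beta_k(\lambda)=s_k\lambda/(s_k+\lambda)^2$. The residual at draw $k$ is

$$(\Sigma+s_kI)^{-1}\big[\sigma_k\Sigma^{1/2}(Z-\mu_c)-\Sigma\epsilon_k\big].$$

Expanding its square shows that the classifier maximises

$$\langle\mu_c,BZ+\zeta\rangle-\tfrac12\mu_c^\top B\mu_c. \tag{7}$$

Here $B=b(\Sigma)$, the vector $\zeta\sim\mathcal N(0,v(\Sigma))$ is independent of $(Y,Z)$, and

$$b(\lambda)=\sum_kw_k\beta_k(\lambda),\qquad v(\lambda)=\sum_kw_k^2\beta_k(\lambda)^2\,\frac{\lambda}{s_k}.$$

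### D.1 Theorem 6(a) (a schedule)

The function $\chi(s)=\min\{s^{-1/2},s^{-1},\kappa s^{-2}\}$ has integral $3+\log\kappa$ over $(0,\infty)$. Put $\tau=(3+\log\kappa)/(N+1)$. Choose $0=s_0<s_1<\dots<s_N$ so that each interval $I_k=(s_{k-1},s_k]$ has $\chi$-mass $\tau$. The remaining tail also has mass $\tau$. Set

$$w_k=\frac{(1+s_k)^2}{s_k}\int_{I_k}\frac{ds}{(1+s)^2}.$$

Fix $\lambda\in[1,\kappa]$ and let $\psi(s)=(s+\lambda)/(s+1)$. Then

$$w_k\beta_k(\lambda)=\int_{I_k}\frac{\lambda}{(s+\lambda)^2}\,\frac{\psi(s)^2}{\psi(s_k)^2}\,ds.$$

Both $-(\log\psi)'(s)$ and $\lambda/(s+\lambda)^2$ lie between zero and $\min\{(s+1)^{-1},\kappa s^{-2}\}\le\chi(s)$. The ratio in the integrand is therefore in $[1,e^{2\tau}]$. Since $\int_0^\infty\lambda(s+\lambda)^{-2}ds=1$, we obtain

$$1-\tau\le b(\lambda)\le e^{2\tau}.$$

Next use $s\le s_k$ on $I_k$ and apply Cauchy–Schwarz on each interval:

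$$v(\lambda)\le e^{4\tau}\sum_k\Big(\int_{I_k}\frac{\lambda^{3/2}\,ds}{s^{1/2}(s+\lambda)^2}\Big)^2\le e^{4\tau}\tau\int_0^\infty\frac{\lambda^3\,ds}{s\chi(s)(s+\lambda)^4}.$$

Because $1/(s\chi(s))\le(\lambda/s)^{1/2}+1+s/\lambda$, the last integral is at most $5\pi/16+1/3+1/6<2$.

If $\tau$ exceeds a small absolute constant, the theorem is trivial. Otherwise, there is $\theta\asymp\tau$ with $\theta\le1/4$ such that $B\succeq(1-\theta)I$ and

$$H:=(B^2+v(\Sigma))^{1/2}-I\quad\text{satisfies}\quad\|H\|_{\rm op}\le\theta.$$

By (7), an error on class $i$ requires $\langle\delta_{ij},B\xi+\zeta\rangle\ge\frac12\delta_{ij}^\top B\delta_{ij}$ for some $j\ne i$. The vector $B\xi+\zeta$ has the law of $(I+H)\xi$. The error probability on class $i$ is therefore at most $1-\gamma(P_i)+\gamma(D_i)$. Lemma 9 bounds the excess risk by $O(\tau\sqrt\ell)$, and $\tau\lesssim\log\kappa/N$. □

### D.2 Theorem 6(b) (one instance for all schedules)

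Let $n=\lfloor\log_2\kappa\rfloor\ge1$, and let $\Sigma$ be the direct sum of $C$ copies of $\operatorname{diag}(1,2,\dots,2^n)$. The whitened mean $\mu_c$ has all entries equal to $\rho/\sqrt{n+1}$ in copy $c$ and vanishes elsewhere. Here $\rho=\Phi^{-1}(1-1/(4C))$.

Fix any schedule and write $b_j=b(2^j)$ and $v_j=v(2^j)$. Rescale the weights so that $b_0,\dots,b_n$ have average 1. Define

$$\eta=\frac1{n+1}\sum_{j=0}^n\big[(b_j-1)^2+v_j\big].$$

The terms $\mu_c^\top B\mu_c$ in (7) are equal. Given $Y$, the remaining scores divided by $\rho$ are independent normal variables with means $\rho\mathbf 1\{c=Y\}$ and variance $1+\eta$. Let $V$ be the maximum of $C-1$ independent standard normal variables. The excess risk is exactly

$$\mathbb E\Big[\Phi(\rho-V)-\Phi\Big(\frac{\rho}{\sqrt{1+\eta}}-V\Big)\Big].$$

By (5) and $\rho>1$, this is at least

$$\frac{\varphi(2)}{25}\min\Big\{1,\ \rho\big(1-(1+\eta)^{-1/2}\big)\Big\}\gtrsim\min\{1,\rho\eta\}. \tag{8}$$

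It remains to bound $\eta$ below. For every $k$ and $\lambda>0$,

$$\beta_k(\lambda)-\tfrac12\beta_k(2\lambda)\le\frac{2\lambda\,\beta_k(\lambda)}{s_k+\lambda}=2\beta_k(\lambda)\sqrt{\lambda/s_k}\,\sqrt{\beta_k(\lambda)}.$$

As a function of $\log\lambda$, each $\beta_k$ is unimodal, with maximum $1/4$ and integral 1. Hence $\sum_{j\in\mathbb Z}\beta_k(2^j)\le1/4+1/\log2<2$. Multiply the displayed inequality by $w_k$ and sum over $k$ and $\lambda=1,2,\dots,2^{n-1}$. Cauchy–Schwarz gives

$$\frac n2+\frac{b_0-1}2-(b_n-1)=\sum_{j=0}^{n-1}\Big(b_j-\frac{b_{j+1}}2\Big)\le\Big(8N\sum_{j=0}^nv_j\Big)^{1/2}.$$

Move the two endpoint terms to the right and apply Cauchy–Schwarz once more. This yields

$$\frac{n^2}4\le\Big(8N+\frac54\Big)(n+1)\eta,\qquad\text{so}\qquad \eta\ge\frac n{74N}.$$

Since $n\asymp\log\kappa$ and $\rho\asymp\sqrt{\log C}$, substitution in (8) proves the lower bound. □
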